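\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Hent}{\mathrm{H}}
\newcommand{\Capa}{\mathrm{C}}
\newcommand{\cc}{\mathsf{c}}
\allowdisplaybreaks
\begin{document}
\title{The Cost of Saturation and Quantization for Belief Propagation Decoding Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the range and the resolution of the messages in an LDPC decoder must grow as the gap $\delta$ to capacity shrinks. Let the channel LLRs and the messages of belief propagation be saturated at magnitude $K$. We show that the least $K$ for which codes of a given rate can be decoded on every binary memoryless symmetric channel with gap $\delta$ is $\ln(1/\delta)+O(\ln\ln(1/\delta))$. The codes are purpose-built spatially coupled ensembles whose graphs contain untransmitted auxiliary nodes. Without such nodes, a window schedule and twice this level suffice.

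On the Gaussian channel, $\frac12\log_2(1/\delta)+O(\ln\ln(1/\delta))$ bits per message are necessary and sufficient. Sufficiency holds for belief propagation with a window schedule and randomized uniform rounding. Necessity holds for every extrinsic message-passing decoder in the tree regime of density evolution, on any graph, even if the channel outputs are kept at full precision.
\end{abstract}

\section{Introduction}
A hardware decoder for a low-density parity-check (LDPC) code stores each message in a few bits. The log-likelihood ratios (LLRs) of belief propagation (BP) are therefore clipped at some magnitude $K$ and rounded to one of $q$ values. With exact arithmetic, BP reaches the capacity of all binary memoryless symmetric (BMS) channels, on spatially coupled ensembles \cite{KRU} and, by a recent result of Mergen, on uncoupled ones (see \cite{KU}). We ask how large $K$ and $q$ must be to come within $\delta$ of capacity.

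The saturated decoder (SatBP) was analyzed by Kudekar, Richardson and Iyengar \cite{KRI,KRIlong}. They show that its threshold tends to the BP threshold as $K\to\infty$ when all variable degrees are at least three and the channel LLRs are suitably truncated. The scaling of $K$ with $\delta$ is left open in \cite{KRI}. The obstacle is that saturation destroys both the symmetry of densities and their ordering by degradation. One can compare SatBP with BP iteration by iteration, but the resulting bound is exponential in the number of iterations, which diverges near capacity. In \cite{LPK,MBBM} decoders with small message alphabets are designed and evaluated. Quantized decoding of polar codes is treated in \cite{HU}. The closest converse we know concerns broadcasting on a regular tree \cite{JKLM}, where $q$-ary messages miss the reconstruction threshold by an amount lying between two powers of $1/q$.

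We obtain the exact exponent in both questions. In the worst case over BMS channels, the best gap attainable by SatBP is $e^{-K}$ up to a power of $K$, provided the graph may contain untransmitted nodes. On the Gaussian channel, the best gap attainable with $q$-ary extrinsic messages in the tree regime is $q^{-2}$ up to a power of $\ln q$. The achievability theorem does not require the decoder inputs to be true LLRs. We also show that a logarithmic $K$ is necessary on certain fixed channels for all graphs, and on every non-erasure channel for standard irregular ensembles.

Our achievability proof never compares SatBP with BP. It uses the fact that the duality rule for entropy survives the loss of symmetry, as Alsan observed for mismatched polar decoding \cite{Alsan}. We build an ensemble on which the decoder combines checks and variables one edge at a time. Saturation and rounding errors then add up over the edges and are not amplified by the iterations. This way of combining is modeled on the slow polarization of \c{S}a\c{s}o\u{g}lu and Wang \cite{SW}, and the schedule is a form of windowed decoding \cite{ISUW}. The converse propagates the less noisy order along the computation tree, as in \cite{SW,RP}. The new step there is to charge the quantization of each message to the channel output at the node that sends it.

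\section{BP Decoding, Cross-Entropy and the Less Noisy Order}
We follow the conventions of \cite{RU} for BP and density evolution (DE). Let $X=\pm1$ be sent over a BMS channel, and let the decoder input $L$ be an odd function of the channel output. We write $\cc$ for the distribution of $L$ given $X=1$. The input is \emph{matched} if $L$ is the true LLR. Otherwise $\cc$ need not be a symmetric density.

Put $\tau(x)=\tanh(x/2)$, and define the check operation by $\tau(x\boxplus y)=\tau(x)\tau(y)$. Let
\[
\varphi(x)=\log_2(1+e^{-x})=1-\log_2(1+\tau(x)).
\]
For $Z\sim\mathsf a$ we call $\Hent(\mathsf a)=\E\varphi(Z)$ the \emph{cross-entropy} of $\mathsf a$. For a matched input the capacity is $\Capa=1-\Hent(\cc)$. We will use the elementary bounds $0\le\varphi(x)\le\frac32e^{-x}$, $-\frac32\le\varphi'\le0$, $0\le\varphi''\le\frac12$, and
\begin{equation}\label{eq:tangent}
1-\varphi(x)\le\frac{\tau(x)}{\ln2},\qquad 1-\varphi(x)\le\frac{x}{2\ln2}.
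\end{equation}

\begin{lemma}[Duality Without Symmetry, cf. \cite{Alsan}]\label{lem:dual}
For all real $x,y$,
\[
\varphi(x+y)+\varphi(x\boxplus y)=\varphi(x)+\varphi(y).
\]
\end{lemma}
\begin{IEEEproof}
By the addition formula for $\tanh$, the product $(1+\tau(x+y))(1+\tau(x)\tau(y))$ equals $(1+\tau(x))(1+\tau(y))$. Take logarithms.
\end{IEEEproof}

\begin{definition}[Less Noisy Order \cite{KM}]
A binary-input channel $V$ is \emph{less noisy} than $W$ if $I(U;W(X))\le I(U;V(X))$ for every joint law of $(U,X)$. Here $W(X)$ denotes the output of $W$ on input $X$.
\end{definition}

\emph{Discussion:} Let $Z$ be further data such that, given $X$, the channel outputs are independent of $(U,Z)$. Conditioning on $Z$ gives the replacement rule
\begin{equation}\label{eq:replace}
I(U;Z,W(X))\le I(U;Z,V(X)).
\end{equation}

For a channel $W$ with output densities $w_\pm$ and for $0<\pi<1$, put
\[
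J_\pi(W)=\int\frac{(w_+-w_-)^2}{\pi w_++(1-\pi)w_-}.
\]

\begin{lemma}[cf. \cite{vD}]\label{lem:J}
If $J_\pi(W)\le J_\pi(V)$ for all $\pi$, then $V$ is less noisy than $W$.
\end{lemma}
\begin{IEEEproof}
Let $I_\pi(W)$ be the mutual information in nats when $\prob\{X=1\}=\pi$. Its second derivative in $\pi$ is $-J_\pi(W)$, so $I_\pi(V)-I_\pi(W)$ is concave. Now use $I(U;Y)=I(X;Y)-I(X;Y|U)$ and Jensen's inequality.
\end{IEEEproof}

\section{Saturated and Quantized Belief Propagation Decoding}
\subsection{The Decoder}
Let $\lfloor x\rfloor_K=\mathrm{sgn}(x)\min(|x|,K)$, where $K\ge1$.

\begin{definition}[$(K,s)$-Decoder]
Let $s=0$, or let $s\in(0,1]$ with $K/s$ an integer. If $s=0$, put $Q(x)=\lfloor x\rfloor_K$. Otherwise $Q(x)$ is obtained by rounding $\lfloor x\rfloor_K$ at random to one of the two nearest multiples of $s$, so that its mean is preserved. Each use of $Q$ draws fresh randomness.

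A variable stores $m_0=Q(L)$, or $m_0=0$ if it is not transmitted. Given the messages $m_1,\dots,m_k$ on its other edges, a variable sends $Q(m_0+m_1+\dots+m_k)$ and a check sends $Q(m_1\boxplus\dots\boxplus m_k)$. A check of degree one sends $K$. Variables initially send $m_0$, and an iteration updates the checks and then the variables. The decision is the sign of $m_0$ plus all incoming messages.

Under \emph{flooding} all nodes are updated in every iteration. Under a \emph{window schedule} each check has a prescribed starting time, before which it sends $0$.
\end{definition}

\emph{Discussion:} For $s=0$ and flooding this is the SatBP decoder of \cite{KRI} with its input saturated. Some input saturation is needed, since \cite{KRI} shows that zero error is unattainable when wrong inputs are unbounded. For $s>0$ the messages take $2K/s+1$ values. The rules are sign symmetric, so we may assume that the all-zero codeword is sent.

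Write $t=\tau(K)$ and $\lambda=-\ln t$, so that $2e^{-K}\le\lambda\le3e^{-K}$. Combining $k$ copies of $K$ by $\boxplus$ gives $F(k\lambda)$, where $F(v)=2\tanh^{-1}(e^{-v})$ satisfies
\begin{equation}\label{eq:F}
\ln\frac2v\le F(v)\le\frac{2}{e^v-1},\qquad |F'(v)|=\frac1{\sinh v}\le\frac1v.
\end{equation}

The map $Q$ disturbs Lemma~\ref{lem:dual} only slightly, whatever the values of the messages.

\begin{lemma}[Cost of One Edge]\label{lem:edge}
Let $a,\tilde a\in[-K,K]$ with $|a-\tilde a|\le\zeta$, and let $b\in\mathbb R$. With $\eta=2(e^{-K}+s^2+\zeta)$,
\[
\E\varphi(a\boxplus Q(b))+\E\varphi(b+Q(\tilde a))\le\varphi(a)+\varphi(b)+\eta .
\]
Also $\E\varphi(Q(L))\le\Hent(\cc)+\eta$.
\end{lemma}
\begin{IEEEproof}
Let $f(b)=\varphi(a\boxplus b)=\varphi(a)+\varphi(b)-\varphi(a+b)$. Since $\varphi$ is nonnegative and decreasing, $b>K$ implies $f(K)-f(b)\le\varphi(K)\le\frac32e^{-K}$. Changing the signs of $a$ and $b$ gives the same bound for saturation at $-K$.

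Rounding is unbiased and has variance at most $s^2/4$. It therefore raises the mean of a function with second derivative at most $\frac12$ by at most $s^2/16$. This applies to both $f$ and $\varphi$. Finally, $\varphi(b+\tilde a)\le\varphi(b+a)+\frac32\zeta$. Adding these bounds and using Lemma~\ref{lem:dual} proves the first claim. The second follows from the same saturation and rounding bounds applied to $\varphi$.
\end{IEEEproof}

\subsection{Main Results}
Rates and error probabilities always refer to the transmitted bits.

\begin{theorem}[Achievability]\label{thm:ach}
Let $R\in(0,1)$. There are constants $C_0$ and $K_0$, bounded while $R$ stays away from $1$, such that the following holds for $K\ge K_0$.

(a) For every step $s$ there are a sequence of LDPC ensembles and a window schedule such that the average block error probability of the $(K,s)$-decoder tends to zero for every input, matched or not, with
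\[
\Hent(\cc)\le1-R-C_0K^7(e^{-K/2}+s^2).
\]
The codes have rate at least $R$, their degrees are bounded independently of the length, and all their bits are transmitted.

(b) Let $s=0$ and allow untransmitted variables in the graph. Then the same holds under flooding, and for every input with
\[
\Hent(\cc)\le1-R-C_0K^7e^{-K}.
\]

In both cases the decoder stops while all computation graphs are still trees.
\end{theorem}

\begin{definition}[Extrinsic Decoders and the Tree Regime]
A decoder is \emph{extrinsic} if its schedule is fixed in advance and each message is computed from the latest messages on the other edges of its node, the channel output at that node (if any), and private randomness. Decisions are computed in the same way from all edges. The rules are sign symmetric \cite{RU} and may otherwise depend arbitrarily on the edge and the time.

A class of decoders \emph{achieves rate $R$ in the tree regime} if there is a sequence of such decoders, on Tanner graphs of rate at least $R$, for which both the bit error probability and the fraction of decisions whose computation graph is not a tree tend to zero. Arbitrary degrees and untransmitted variables are allowed.
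\end{definition}

\begin{theorem}[Converse]\label{thm:conv}
Fix a BMS channel with LLR $L\sim\cc$ and capacity $\Capa$. Suppose that extrinsic decoders achieve rate $R$ in the tree regime. In each case below, $\kappa>0$ depends only on the channel (and on $a$ in (ii)).

(i) Let $\cc$ have a density that is bounded below by a positive constant on some interval. If each message sent by a transmitted variable takes at most $q\ge2$ values, then $\Capa-R\ge\kappa/q^2$.

(ii) Let $\cc$ have a density with $\cc(x)\ge e^{-a(|x|+1)}$ for all $x$. Suppose that the messages of transmitted variables have the form $\lfloor L+\sigma\rfloor_K$, and their decisions the form $\mathrm{sgn}(L+\sigma)$, where $\sigma$ is any function of the incoming messages. Then $\Capa-R\ge\kappa e^{-(a+2)K}$.
\end{theorem}

\begin{corollary}[Saturation Level]\label{cor:K}
Let $\delta_R(K)$ be the infimum of those $\delta$ for which some sequence of ensembles of rate at least $R$, with untransmitted variables allowed, has vanishing bit error probability under matched flooding SatBP on every BMS channel of capacity at least $R+\delta$. For large $K$,
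\[
\tfrac R6\,e^{-K}\le\delta_R(K)\le C_0K^7e^{-K}.
\]
\end{corollary}

\begin{corollary}[Message Size]\label{cor:q}
Fix a binary-input Gaussian channel, or any channel as in Theorem~\ref{thm:conv}(i). Let $\delta(q)$ be its capacity minus the supremum of the rates achieved in the tree regime by extrinsic decoders with $q$-ary messages. Then
\[
\kappa\,q^{-2}\le\delta(q)\le O(q^{-2}\ln^9q).
\]
\end{corollary}

Solving for $K$ and for $\log_2q$ gives the two statements of the abstract. Theorem~\ref{thm:ach} is proved in Sections~\ref{sec:band} and~\ref{sec:stab}, and the other results in Section~\ref{sec:lower}.

\section{Convergence of Nonsymmetric DE on a Band}\label{sec:band}
We first analyze a recursion of densities on a finite graph. The next section builds a code on which the decoder carries out this recursion.

Throughout both sections $K$ is large, and implied constants depend only on an upper bound for $1/(1-R)$. Put $d=\lceil K^6\rceil$ and $N=\lfloor e^K/20\rfloor$. According to the two parts of Theorem~\ref{thm:ach}, let
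\begin{align*}
\text{(a)}\quad&P=\lceil de^{K/2}\rceil,&&\epsilon=e^{-K/2}+s^2,\\
\text{(b)}\quad&P=0,&&\epsilon=e^{-K}.
\end{align*}
Put
\[
\ell=\lceil(d+P+3)K\rceil+2,\qquad\mu=1-R-2\ell/N.
\]
The ratio $\ell/N$ is $O(K^7\epsilon)$ and tends to zero, so $\mu\ge(1-R)/2$. The hypothesis of the theorem gives
\begin{equation}\label{eq:hyp}
\Hent(\cc)\le\mu-C_1d\epsilon,
\end{equation}
where $C_1$ can be made as large as we wish by the choice of $C_0$. In particular $d\epsilon\le1/C_1$.

\subsection{The Sweep}
The \emph{band} has variables $1,\dots,N$ and checks $1,\dots,M$. With $a_j=\lfloor\mu j\rfloor$, variable $j$ is joined to the checks $a_j+1,\dots,a_j+d$, and $M=a_N+d\le N$. Check $i$ has degree $w_i\le w:=\lceil d/\mu\rceil$. We number the edges $(i,j)$ from $1$ to $E$ in lexicographic order.

\begin{definition}[Sweep]\label{def:sweep}
Each node of the band carries a density, called its state. A variable starts with the law of $Q(L)$. Check $i$ starts with the point mass at $\tau^{-1}(\theta_i)$.

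The edges are visited in order. At edge $e=(i,j)$, draw $A_e$ and $B_e$ independently from the current states of $i$ and $j$. Define $\tilde A_e$ by $\tau(\tilde A_e)=\xi_e\tau(A_e)$, where $\xi_e$ is independent of both. With probability $\frac12$ keep the pair $(A_e,B_e)$, and otherwise replace it by
\[
\big(A_e\boxplus Q(B_e),\;B_e+Q(\tilde A_e)\big).
\]
The two marginal laws of the result are the new states of $i$ and $j$.

In case (a), $\theta_i=t^P$ and $\xi_e=t^\nu$, where $\nu$ is a sum of independent fair bits, one for each edge of check $i$ after $e$. In case (b), $\theta_i=t^{2w_i+1}$ and $\xi_e=1$.
\end{definition}

Note that $|\tau(A_e)|\le\theta_i\le t$. In case (a), \eqref{eq:F} therefore gives $|\tilde A_e-A_e|\le w\lambda/(P\lambda)=:\zeta=O(e^{-K/2})$. In case (b) we put $\zeta=0$. We record three consequences of the definition and of Lemma~\ref{lem:edge}.
\begin{itemize}
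\item Visiting an edge raises the sum of the cross-entropies of its endpoints by at most $\eta=O(\epsilon)$.
\item A variable starts with cross-entropy at most $\Hent(\cc)+\eta$. A check starts with at most $\eta_0:=\max_i\log_2(1/\theta_i)=O(d\epsilon)$.
\item The state of a variable is always the law of a sum $B$ of at most $d+1$ independent terms in $[-K,K]$.
\end{itemize}
By the last point, Hoeffding's inequality gives, for either sign,
\begin{equation}\label{eq:hoeff}
\prob\{\pm(B-\E B)\ge x\}\le\exp\Big(-\frac{x^2}{2(d+1)K^2}\Big).
\end{equation}

\subsection{Every Variable Becomes Reliable}
Let $\gamma=3e^{-K}$. Call a check \emph{spent} if its final cross-entropy is at least $1-\gamma$. A spent check has removed almost one bit of cross-entropy from its neighbors. We show that a check can fail to do so only if they had little left.

\begin{lemma}[Unspent Checks]\label{lem:unspent}
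If check $i$ is not spent, then at the moment the sweep reaches it, its neighbors have total cross-entropy at most $\Gamma=O(K^{5/2}\sqrt d)$. In particular $\Gamma=o(d)$.
\end{lemma}
\begin{IEEEproof}
For each edge $e$ of check $i$ let $u_e=\E[1/(1+e^{Q(B_e)})]$. Visiting $e$ multiplies the mean of $\tau$ under the state of $i$ by $\frac12+\frac12\E\tau(Q(B_e))=1-u_e$. Since $i$ is not spent, \eqref{eq:tangent} gives
\[
\prod_e(1-u_e)>\gamma\ln2>2e^{-K}.
\]
Hence $\sum_eu_e\le K$, and every factor exceeds $2e^{-K}$. As $1-u_e\le e^{-K}+\prob\{B_e>-K\}$, we get $\prob\{B_e>-K\}>e^{-K}$.

Take $x=K\sqrt{2(d+1)K}$, so that the right side of \eqref{eq:hoeff} is $e^{-K}$. The upper tail bound forces $\E B_e>-K-x$. With $x'=K+2x$, the lower tail bound then gives $\prob\{B_e<-x'\}\le e^{-K}$.

For $b\ge-x'$ we have
\[
\varphi(b)\le\frac{3(x'+1)}{1+e^b}\le\frac{9(x'+1)}{1+e^{Q(b)}}.
\]
The second step holds because either $Q(b)\le b+1$ or $Q(b)=-K$. Thus
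\[
\E\varphi(B_e)\le9(x'+1)u_e+e^{-K}\varphi(-(d+1)K).
\]
The sum over the at most $w$ edges is at most $9(x'+1)K+o(1)$.
\end{IEEEproof}

\begin{lemma}[Convergence of the Sweep]\label{lem:sweep}
Under \eqref{eq:hyp}, if $B$ is drawn from the final state of any variable, then $\prob\{B<K\}\le e^{-K^4/16}$.
\end{lemma}
\begin{IEEEproof}
For $C_1$ and $K$ large enough we have
\begin{gather}
\Hent(\cc)+(d+1)\eta\le\mu(1-\gamma-\eta_0),\label{eq:I}\\
1+\Gamma+(d+1)\eta_0+dw\eta\le d/10.\label{eq:II}
\end{gather}
For \eqref{eq:II}, note that the last two terms on the left are $O(d^2\epsilon)=O(d/C_1)$.

Fix a variable $j$. Let $\alpha_i$ be the cross-entropy of check $i$ once its edges to variables smaller than $j$ have been visited. Let $i_0$ be the last unspent check among $1,\dots,a_j$, with $i_0=0$ if there is none, and put $k=a_j-i_0$. The $k$ checks $i_0+1,\dots,a_j$ are spent and all their neighbors are smaller than $j$. Each of them therefore has $\alpha_i\ge1-\gamma$.

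Let $\mathcal I$ be the set of checks in $[i_0,a_j+d]$, and let $\mathcal J$ be the set of variables $j'<j$ with a neighbor in $\mathcal I$. The edges between $\mathcal I$ and $\mathcal J$ form an initial segment of the edges at each check of $\mathcal I$, and a final segment at each variable of $\mathcal J$. Adding the one-edge inequalities over these edges thus gives a telescoping sum. Dropping the nonnegative final cross-entropies of the variables, we obtain
\[
\sum_{i\in\mathcal I}\alpha_i\le(k+d+1)\eta_0+\sum_{j'\in\mathcal J}(\beta_{j'}+d\eta),
\]
where $\beta_{j'}$ is the cross-entropy of $j'$ before its first edge to $\mathcal I$.

A variable $j'\in\mathcal J$ with $a_{j'}<i_0$ is a neighbor of $i_0$. By Lemma~\ref{lem:unspent}, such variables contribute at most $\Gamma+dw\eta$ in total. Every other $j'\in\mathcal J$ is still in its initial state, and satisfies $i_0/\mu\le j'\le j-1$. Since $j<(a_j+1)/\mu$, there are at most $(k+1)/\mu$ of them. By \eqref{eq:I} they contribute at most $(k+1)(1-\gamma-\eta_0)$.

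We now subtract the contribution of the $k$ spent checks. All terms in $k$ cancel, and \eqref{eq:II} gives
\[
\sum_{i=a_j+1}^{a_j+d}\alpha_i\le d/10.
\]
For $e=(i,j)$ we have $\alpha_i=\E\varphi(A_e)$, so $\E A_e\ge2\ln2\,(1-\alpha_i)$ by \eqref{eq:tangent}. Since $Q$ is unbiased on $[-K,K]$,
\[
\E B\ge-K+\tfrac9{10}d\ln2-\tfrac12d\zeta\ge K+d/2.
\]
The claim follows from \eqref{eq:hoeff} with $x=d/2$.
\end{IEEEproof}

\section{Coupling and Stability Analysis}\label{sec:stab}
In the sweep, a variable hears from a check as if the later neighbors of that check were already known. We arrange this by spatial coupling with geometrically spaced offsets. Put $D_e=3^{E+1-e}$ for $1\le e\le E+1$.

\begin{definition}[Coupled Ensemble]
The protograph has variables $(j,z)$ for $1\le j\le N$ and $-D_1\le z\le\Lambda+D_1$. It has \emph{main checks} $(i,z)$ for $1\le i\le M$ and $-D_1\le z<\Lambda$. We call $z$ the position.
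\begin{itemize}
\item For each band edge $e=(i,j)$, an edge of \emph{type} $e$ joins check $(i,z)$ to variable $(j,z+D_e)$.
\item Check $(i,z)$ is joined to variable $(i,z)$ by $P$ parallel \emph{padding edges}.
\item Each position $1\le z\le\Lambda$ has $\ell$ \emph{lock checks}, each joined to all $N$ variables at that position. At the other positions, each variable has $\ell$ lock checks of degree one.
\end{itemize}
Take lifts of this protograph whose girth grows logarithmically in the length $n$. Delete each lifted edge of type $1,\dots,E$ independently with probability $\frac12$.
\end{definition}

\emph{Discussion:} Such lifts exist by the argument of \cite{Mar}. Label the protograph edges by free generators of a free subgroup of $SL_2(\mathbb Z)$, and lift by their action on $SL_2(\mathbb F_p)$. A cycle of length $k$ yields a nontrivial reduced word congruent to the identity modulo $p$. Its entries are $e^{O(k)}$, so $k=\Omega(\ln p)$.

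Every code in the ensemble has rate at least
\[
\frac{\Lambda(N-\ell)-(\Lambda+D_1)M}{(\Lambda+2D_1+1)N}.
\]
As $\Lambda\to\infty$ this tends to $1-(\ell+M)/N\ge R+(\ell-d)/N>R$. We fix $\Lambda$ so that the rate is at least $R$.

The window schedule depends on an integer $k_0$, chosen below. The lock checks at positions $z\le0$ start first, and $k_0$ iterations are run. Then come the stages $y=1,\dots,\Lambda$. In stage $y$ we start all main checks at positions $z<y$ that are not yet running, and run $E$ iterations. We then start the lock checks at position $y$ and run $k_0$ iterations. After the last stage the remaining lock checks start.

Probabilities below are over the noise, the deletions and the rounding. We consider only iterations for which the computation graphs are trees, so the messages entering a node are independent.

\subsection{Stability of a Decoded Position}
As in \cite{KRI}, we track the probability mass that is not at the saturation value.

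\begin{lemma}[Locking]\label{lem:lock}
Suppose that when the lock checks at a position start, each message entering them differs from $K$ with probability at most $(\ell N)^{-2}$. Then after $k\ge1$ iterations, each message leaving a variable at that position differs from $K$ with probability at most $2^{-2^k}$. The same bound holds for a wrong decision. For lock checks of degree one no hypothesis is needed.
\end{lemma}
\begin{IEEEproof}
Call a message from a lock check \emph{good} if all messages used to compute it equal $K$. By \eqref{eq:F}, $F(N\lambda)\ge\ln(40/3)>2$, so a good message is at least $1$ after rounding.

A variable has at most $d+P$ other edges, and all messages and inputs are at least $-K$. If at most one of its lock messages is not good, then every sum it forms is at least
\[
(\ell-2)-K-(d+P+1)K\ge K.
\]
Let $p_k$ bound the probabilities in question after $k$ iterations, with $p_0=(\ell N)^{-2}$. By independence we can take $p_{k+1}=(\ell Np_k)^2/2$. The quantity $(\ell N)^2p_k/2$ starts at $\frac12$ and is squared at each step, which gives the bound. Messages from checks of degree one are always good.
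\end{IEEEproof}

\subsection{The Decoder Performs the Sweep}
We treat case (a) first.

\begin{lemma}[One Stage]\label{lem:stage}
Suppose that from the start of stage $y$ on, each message leaving a variable at a position below $y$ differs from $K$ with probability at most $\rho$. After $E$ iterations of the stage, consider $m_0$ plus all incoming messages at a copy of variable $(j,y)$. Its law is within total variation distance $C_2\rho$ of the final state of $j$ in the sweep, where $C_2$ depends only on the protograph.
\end{lemma}
\begin{IEEEproof}
Assume first that all messages from positions below $y$ equal $K$. Say that a variable at position $y+p$ has \emph{offset} $p$. We prove by induction on $e$ that the following holds from the $e$-th iteration of the stage on, for undeleted edges of type $e$.
\begin{itemize}
\item[(i)] The message to a variable of offset $p\in[0,D_{e+1}]$ has the law of $Q(\tilde A_e)$.
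\item[(ii)] The message from a variable of offset $p\in[2D_{e+1},D_e]$ has the law of $Q(B_e)$.
\end{itemize}

For (i), the sending check is at position $y+p-D_e<y$. So it has started, and its padding neighbors send $K$. Its neighbor along an edge of type $f$ has offset $p-D_e+D_f$. If $f>e$, this is at most $2D_{e+1}-D_e<0$, so that neighbor sends $K$. If $f<e$, it lies in $[D_f-D_e,D_f]\subset[2D_{f+1},D_f]$, so (ii) applies. Before rounding, the outgoing message thus has $\tau$-value
\begin{equation}\label{eq:prod}
t^P\,t^\nu\prod_{f<e}\tau(Q(B_f)).
\end{equation}
Here the product is over the undeleted earlier edges of the check, and $\nu$ counts its undeleted later edges. This is the law of $\tau(\tilde A_e)$.

For (ii), consider another edge of the variable, of type $f$. If $f<e$, then $p\le D_e\le D_{f+1}$ and (i) applies. If $f>e$, its check is at position $y+p-D_f\ge y$ and has not started. Neither have the checks on the padding and lock edges of the variable. The sum formed by the variable therefore has the law of $B_e$.

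At offset $0$, statement (i) applies to edges of every type, and the padding and lock edges carry $0$. This gives the final state of $j$. The recursion used a bounded number $C_2$ of messages from positions below $y$, so a union bound removes our initial assumption.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}(a)]
Since $\ell N=e^{O(K)}$, we can fix $k_0$, independently of $\cc$, such that
\[
e^{-K^4/16}+C_2\,2^{-2^{k_0}}\le(\ell N)^{-2}.
\]
Lemma~\ref{lem:lock} applies to the positions $z\le0$. Suppose it applies to all positions below $y$. Then Lemma~\ref{lem:stage} holds with $\rho=2^{-2^{k_0}}$, and together with Lemma~\ref{lem:sweep} it gives the hypothesis of Lemma~\ref{lem:lock} at position $y$. By induction that lemma applies to all positions up to $\Lambda$. The remaining positions have lock checks of degree one.

The stages take a number of iterations that does not depend on $n$. After them we run $\lceil2\log_2\log_2n\rceil$ further iterations. For large $n$ the computation graphs are still trees, and each bit is wrong with probability at most $n^{-\log_2n}$. As in \cite{LTZC}, a union bound shows that the block error probability tends to zero.
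\end{IEEEproof}

\subsection{Flooding and the Optimal Exponent}
Case (a) loses a factor two in the exponent because the attenuation $t^\nu$ in \eqref{eq:prod} varies from edge to edge and has to be masked by padding. Untransmitted nodes can make the attenuation constant, and they can also implement the schedule.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}(b)]
Take the coupled ensemble with $P=0$, and delay its schedule by two iterations. We attach pendant trees of checks and untransmitted variables to its checks. All new variables will be zero in every codeword, so the code does not change. The messages leaving a pendant tree do not depend on the rest of the graph.

A \emph{delay line} of length $k$ is a path that begins with a check of degree one and continues through $k$ untransmitted variables, separated by checks of degree two. Under flooding, its last variable sends $0$ before iteration $k$ and $K$ from then on. Attach a delay line to every main check and every lock check, with its length chosen so that the check sends $0$ exactly until its starting time. Afterwards the line contributes one factor $t$. A lock check now combines at most $N$ messages, which the proof of Lemma~\ref{lem:lock} allows.

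Next, give each main check one \emph{helper} for each of its $w_i$ edges, deleted or not. A helper is an untransmitted variable joined to the main check and to a check of degree three, whose other two neighbors are delay lines of length one. It thus sends $K\boxplus K$, a factor $t^2$. If the edge is undeleted and leads to position $z$, we also feed the helper from a delay line through a check of degree two. This line is timed so that the helper's message rises to $K$, a factor $t$, at the start of the first stage $y>z$.

Now recompute \eqref{eq:prod}. An undeleted later edge and its helper contribute $t\cdot t$. The helper of a deleted edge contributes $t^2$, and so does the helper of the outgoing edge. An undeleted earlier edge and its helper contribute $t^2\tau(Q(B_f))$. Including the delay line of the check, the product is
\[
t^{2w_i+1}\prod_{f<e}\tau(Q(B_f)).
\]
This is the law of $\tau(\tilde A_e)$ in case (b) of Definition~\ref{def:sweep}. So Lemma~\ref{lem:stage} holds in case (b), and the rest of the proof of part (a) applies unchanged.
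\end{IEEEproof}

\section{Lower Bounds on the Gap}\label{sec:lower}
\subsection{Charging the Loss to the Channel}
Let $W$ be a BMS channel with output $Y$ and true LLR $L$. Let $\E_\pi$ denote expectation when $\prob\{X=1\}=\pi$, and put
\[
g_\pi(x)=\frac{e^x-1}{\pi e^x+1-\pi}.
\]
Uniformly in $\pi$,
\begin{equation}\label{eq:g}
|g_\pi(x)|\le e^{|x|},\quad g_\pi'(x)=\frac{e^x}{(\pi e^x+1-\pi)^2}\ge e^{-|x|}.
\end{equation}
We have $J_\pi(W)=\E_\pi g_\pi(L)^2$. If $G$ is any function of $Y$, then the channel $GW$ with output $G(Y)$ has $J_\pi(GW)=\E_\pi(\E_\pi[g_\pi(L)|G])^2$.

\begin{lemma}[Loss of a Quantizer]\label{lem:quant}
Let $\mathcal U\subset[-x_0,x_0]$ be an interval of length $\omega$ on which $L$ has density at least $f$ under either input. If $G$ takes at most $q$ values on $\{L\in\mathcal U\}$, then for all $\pi$,
\[
J_\pi(W)-J_\pi(GW)\ge\frac{f\,e^{-2x_0}\omega^3}{12q^2}.
\]
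\end{lemma}
\begin{IEEEproof}
The left side equals $\E_\pi(g_\pi(L)-\E_\pi[g_\pi(L)|G])^2$. On $\{L\in\mathcal U\}$ the conditional mean takes at most $q$ values. Moving each of them to the nearest point $g_\pi(x_k)$ of the closure of $g_\pi(\mathcal U)$ only reduces the error there. By \eqref{eq:g}, the left side is thus at least $fe^{-2x_0}\int_{\mathcal U}\min_k(x-x_k)^2\,dx$. A nearest-point cell of length $\omega_k$ contributes at least $\omega_k^3/12$ to the integral, and $\sum_k\omega_k^3\ge\omega^3/q^2$.
\end{IEEEproof}

Fix the incoming messages and the private randomness at a transmitted variable. Its outgoing message, or its decision, is then a function of its channel output. We call these functions the \emph{sections} of the decoder. Let $h_2$ be the binary entropy function, and for $b>0$ put
\[
\Capa_b=\E\big[\big(1-h_2(1/(1+e^{|L|}))\big)\mathbf 1_{\{|L|\le b\}}\big].
\]

\begin{lemma}[Comparison with a Worse Channel]\label{lem:compare}
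Let $0<D\le1$. Suppose that extrinsic decoders achieve rate $R$ in the tree regime, and that all their sections satisfy $J_\pi(GW)\le J_\pi(W)-D$ for all $\pi$. Then $\Capa-R\ge De^{-2b}\Capa_b$ for every $b>0$.
\end{lemma}
\begin{IEEEproof}
Let $V$ be obtained from $W$ by erasing each output with $|L|\le b$ with probability $De^{-2b}$. This is a BMS channel of capacity $\Capa'=\Capa-De^{-2b}\Capa_b$. By \eqref{eq:g}, $J_\pi(V)\ge J_\pi(W)-D$. By Lemma~\ref{lem:J}, the single channel $V$ is less noisy than $GW$ for every section $G$.

By sign symmetry, the error probability is unchanged on a uniformly random coset of the code. So let all variables $X_v$ be independent and uniform, let $S$ be the vector of check parities, and let a check of odd parity flip its outgoing signs. Let $Y'$ be the result of sending the transmitted bits through $V$.

Consider a message $m$ to or from a variable $v$ whose computation graph is a tree. Let $O(m)$ consist of the entries of $Y'$ and $S$ in that tree. We claim that the channel $X_v\to O(m)$ is less noisy than the channel $X_v\to m$. This is trivial for a message that has not yet been computed, since it is constant. Otherwise $m$ is computed from messages $m_1,\dots,m_k$ with disjoint trees, for which the claim holds by induction. Let $U$ be jointly distributed with $X_v$ in any way.

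If $m$ leaves a check with parity $S_0$, then
\begin{align*}
I(U;m)&\le I(U;S_0,m_1,\dots,m_k)\\
&\le I(U;S_0,O(m_1),\dots,O(m_k)).
\end{align*}
The second step applies \eqref{eq:replace} to one message at a time. This is allowed because, given the bit at its root, each subtree is independent of $U$, of $S_0$ and of the other subtrees.

If $m$ leaves a transmitted variable, let $Z$ consist of $m_1,\dots,m_k$ and the private randomness. Given $Z$, the message is a section applied to $Y_v$, and $Y_v$ is still the output of $W$ on input $X_v$. Hence $I(U;m|Z)\le I(U;Y_v'|Z)$, and
\[
I(U;m)\le I(U;m_1,\dots,m_k,Y'_v)\le I(U;O(m)),
\]
again by \eqref{eq:replace}. For an untransmitted variable we omit $Y_v'$. This proves the claim, and the same argument applies to decisions.

Now take $U=X_v$. If the decision at $v$ is computed on a tree and has error probability $P_v$, then $H(X_v|Y',S)\le h_2(P_v)$ by the claim and Fano's inequality. Let $\underline X$ be the vector of the $n$ transmitted bits. Then
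\begin{align*}
nR\le H(\underline X|S)&=I(\underline X;Y'|S)+H(\underline X|Y',S)\\
&\le n\Capa'+\sum_vh_2(P_v)+o(n),
\end{align*}
where $o(n)$ accounts for the decisions not computed on trees. The sum is $o(n)$ by concavity of $h_2$, so $R\le\Capa'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
For (i), take a bounded interval $\mathcal U\subset[-x_0,x_0]$ on which $\cc$ is bounded below. The density under $X=-1$ is $e^{-x}\cc(x)$, so it is bounded below there too. Every section takes at most $q$ values. Apply Lemmas~\ref{lem:quant} and~\ref{lem:compare} with $b=x_0$, for which $\Capa_b>0$.

For (ii), a section is constant on $[K,K+1]$ if $\sigma\ge0$, and on $[-K-1,-K]$ if $\sigma\le0$. Lemma~\ref{lem:quant} with $q=1$ gives $D=\frac1{12}e^{-a(K+2)-2(K+1)}$. Apply Lemma~\ref{lem:compare} with $b=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:q}]
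The lower bound is Theorem~\ref{thm:conv}(i). For the upper bound, apply Theorem~\ref{thm:ach}(a) with $K=4\ln q$ and $s=K/\lfloor(q-1)/2\rfloor$. Its constants are uniform because $R<\Capa<1$.
\end{IEEEproof}

\subsection{The Worst Channel for Saturation}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:K}]
The upper bound is Theorem~\ref{thm:ach}(b). The lower bound already comes from saturating the input. Let $p=1/(1+e^K)$. Consider the channel that is noiseless with probability $a$, is a binary symmetric channel (BSC) with crossover $p$ with probability $a$, and erases otherwise. The receiver knows which case occurs. For large $K$ we can choose $a\in[R/2,1/2]$ so that the capacity $a(2-h_2(p))$ equals $R+Rp/3$.

Saturation merges the LLR magnitudes $K$ and $\infty$. This lowers the capacity by $a(2h_2(p/2)-h_2(p))\ge ap\ge Rp/2$. The capacity seen by the decoder is then below $R$, so $\delta_R(K)\ge Rp/3\ge Re^{-K}/6$.
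\end{IEEEproof}

\subsection{Standard Irregular Ensembles}
Theorem~\ref{thm:conv} says nothing about the BSC. For the single-edge-type ensembles of \cite{KRI}, a logarithmic bound on $K$ follows from \cite[Theorem~2]{KU}. That result states that on a fixed non-erasure BMS channel, if DE for BP succeeds on such an ensemble with design rate $\Capa-\delta\ge0$, then the largest check degree is $\Omega(\delta^{-2/3}\ln(1/\delta))$.

\begin{lemma}\label{lem:standard}
Fix a non-erasure BMS channel. If the DE error probability of matched SatBP tends to zero on a single-edge-type ensemble of design rate $\Capa-\delta$, then $K\ge\frac23\ln(1/\delta)-O(1)$ as $\delta\to0$.
\end{lemma}
\begin{IEEEproof}
Choose $x_0\in(0,1]$ with $\prob\{L\le-x_0\}>0$. Let $d_l$ be the least variable degree, and let $d_r$ be any check degree that occurs. With a positive probability that does not depend on the iteration, a variable has degree $d_l$, input at most $-x_0$, and only checks of degree $d_r$. To correct it we need $d_lF((d_r-1)\lambda)\ge x_0$.

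So the check degrees are bounded, and we take $d_r$ to be the largest. A nonnegative design rate implies $d_l\le d_r$. By \eqref{eq:F}, $2(d_r-1)e^{-K}\le\ln(1+2d_r/x_0)$, so $e^K=\Omega(d_r/\ln d_r)$. BP is optimal on trees, so it succeeds as well. The cited bound on $d_r$ now gives $e^K=\Omega(\delta^{-2/3})$.
\end{IEEEproof}

\section{Discussion}
Corollary~\ref{cor:K} answers the scaling question of \cite{KRI} in the worst case over channels. Saturating every message in every iteration costs at most a power of $K$ more than saturating the input once can cost. The order $K=\Theta(\ln(1/\delta))$ is also exact on fixed channels whose LLR density is a two-sided exponential, such as Rayleigh fading with known coefficients. By Theorem~\ref{thm:conv}(ii), the lower bound there persists in the tree regime even if the input is left unsaturated.

Theorem~\ref{thm:ach} depends on the input only through its cross-entropy. One ensemble and one decoder therefore serve a whole half-space of input densities. If a mismatched input is first multiplied by the best constant, the achievable rate tends to $\sup_{\beta\ge0}(1-\E\varphi(\beta L))$ as $K\to\infty$ with $s=0$. This is the generalized mutual information of mismatched decoding \cite{SGSM}.

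Several questions remain. Our ensembles are far from practical, since their coupling width is exponential in a power of $1/\delta$. We do not know whether the usual coupled regular ensembles obey the same laws, or whether the factor two in Theorem~\ref{thm:ach}(a) is needed without auxiliary nodes. On the BSC and the Gaussian channel we have proved that a logarithmic $K$ is necessary only for the ensembles of Lemma~\ref{lem:standard}, which do not include our own. Finally, the lower bound of order $q^{-2}$ uses a continuous LLR, and we have not determined the exponent for the BSC.

\end{document}
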